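\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf Dynamic Pricing and the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts prices for $d$ products to $T$ buyers in turn and sees only what each of them buys. With one product the minimax regret is about $T^{2/3}$, while discretizing the prices of $d$ products gives an exponent that tends to one. We show that the need for this deterioration depends on the buyers. For unit-demand buyers with arbitrary, even adversarial, values we give an algorithm with regret $O(T^{3/4}(\log T)^{2d})$, and we prove that no exponent below $3/4$ is valid for all $d$. For buyers with general valuations over bundles we prove a lower bound of $T^{1-O(1/\sqrt d)}$, although the exponent returns to $3/4$ if the seller may price bundles individually. Both lower bounds hold for independent, identically distributed buyers whose purchases are fully observed.
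\end{abstract}

\section{Introduction}

In dynamic pricing a seller learns what to charge by charging it. Buyers arrive one at a time, look at the posted prices and take whatever suits them best. The seller sees the purchase but never the valuation behind it. Performance is measured by \emph{regret}, the revenue lost relative to the best fixed prices in hindsight.

The case of one product was settled by Kleinberg and Leighton \cite{KL}. Without assumptions on the buyers, the minimax regret over $T$ rounds is $T^{2/3}$ up to a logarithmic factor. Most sellers have several products, however, and the price of each affects the demand for the others.

For $d$ products the standard approach is to run a bandit algorithm on a grid of price vectors, which gives regret $T^{1-\Theta(1/d)}$. The exponent $(d+2)/(d+3)$ for Lipschitz demand with inventory constraints \cite{BZ} and the exponent $(d+1)/(d+2)$ under dispersion \cite{BDV} are of this kind; see also \cite{BKS}. Faster rates are available if revenue is concave in a suitable parametrization \cite{MW}, or if the goal is welfare instead of revenue \cite{RSUW}. For a general Lipschitz objective an exponent tending to one is unavoidable. But demand is not a general function, because it comes from buyers who maximize utility over finitely many options. This leaves the question of whether multi-product pricing really suffers from the curse of dimensionality. We know of no previous lower bound for this model with an exponent above $2/3$.

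The closest work is that of Castiglioni, Lunghi and Marchesi \cite{CLM1}. They estimate a multivariate distribution function uniformly on a grid from $\epsilon^{-3}$ one-bit queries, up to logarithmic factors, and apply this to fixed-price trade among several agents with IID values. Regret for such markets is studied further in \cite{CLM2,CLM3,BDFL,BCLM}. Their estimator relies on a fixed distribution. Lower bounds for one-bit feedback do not transfer to our problem either, because our seller also learns which alternative the buyer preferred.

We answer the question for the two basic models of a buyer. For \emph{unit-demand} buyers there is no curse: the exponent is at most $3/4$ for every $d$ (Theorem \ref{thm:upper}), and it tends to exactly $3/4$ as $d$ grows (Theorem \ref{thm:unit}). For \emph{general} valuations the exponent tends to one (Theorem \ref{thm:general}). In that case the obstacle is the seller's limited ability to experiment. If each bundle may be given its own price, the class of strategies is far larger but the exponent is again at most $3/4$ (Corollary \ref{cor:menu}).

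\section{Notation and Preliminaries}

Throughout, $d\ge2$ is fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $[d]=\{1,\dots,d\}$ and $x_+=\max(x,0)$. Inequalities between vectors hold in every coordinate.

\paragraph*{Buyers}
A price vector is a point $p\in[0,\infty)^d$. A \emph{unit-demand} buyer has values $v\in[0,1]^d$ and picks the $j\in\{0,\dots,d\}$ that maximizes $v_j-p_j$. Here $0$ means buying nothing and $v_0=p_0=0$. A \emph{general} buyer has a monotone valuation $v:2^{[d]}\to[0,1]$ with $v(\emptyset)=0$ and picks the bundle $S$ that maximizes $v(S)-\sum_{j\in S}p_j$. Ties are broken by a fixed order in which buying nothing comes last. The buyer's payment is $\pi(p,v)\in[0,1]$.

\paragraph*{Regret}
In round $t$ the seller posts $p^t$ and observes the choice of a buyer $v^t$. The regret is
\[
\E\Big[\sup_p\sum_{t\le T}\pi(p,v^t)-\sum_{t\le T}\pi(p^t,v^t)\Big].
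\]
In our upper bounds an adversary may choose $v^t$ after seeing all earlier rounds. In our lower bounds the buyers are IID from an unknown law, under which the values of different products may be dependent.

\paragraph*{Demand and Step Functions}
Let $K$ be the power of two in $[T^2,2T^2)$ and let $\mathcal G=\{0,1/K,\dots,2\}^d$. For a product $j$ we describe $p\in\mathcal G$ by the $d$ integers
\[
z^j(p)=\big(K(p_j-p_l)\big)_{l\in\{0,\dots,d\}\setminus\{j\}}.
\]
In these coordinates a unit-demand buyer is a step function.

\begin{lemma}\label{lem:step}
If the buyer $v$ picks $j$ at some price in $\mathcal G$, then there is an integer point $Z^j(v)\in[-2K,2K]^d$ such that $v$ picks $j$ at $p\in\mathcal G$ exactly when $z^j(p)\le Z^j(v)$. For other buyers leave $Z^j(v)$ undefined and set all indicators involving it to zero. For every $z\in\mathbb Z^d$, the indicator $1(z\le Z^j(v))$ either vanishes for all buyers or can be observed by posting one price in $\mathcal G$ that depends only on $j$ and $z$.
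\end{lemma}

\begin{proof}
The set $z^j(\mathcal G)$ consists of the integer points with $0\le z_0\le2K$ and $0\le z_0-z_l\le2K$ for all $l$. It is therefore closed under coordinatewise maxima and minima. The buyer prefers $j$ to $l$ exactly when $z_l$ is at most a threshold that depends on $v$. So the points of $z^j(\mathcal G)$ at which $j$ is picked are closed under maxima, and we let $Z^j(v)$ be the largest of them. If no point of $z^j(\mathcal G)$ lies above $z$, the indicator vanishes. Otherwise post the price corresponding to the smallest such point.
\end{proof}

The demand for a product is thus a mixture of step functions, so it has bounded sectional (Hardy--Krause) variation. In regression such functions can be learned at rates in which the dimension affects only logarithmic factors \cite{BvdL,FGS}. Those are mean-square guarantees for IID data. We need accuracy at the best price, for an arbitrary sequence of buyers.

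\paragraph*{Dyadic Boxes}
Write $8K=2^L$ and $\Lambda=(L+1)^d$. A dyadic box is a product of dyadic subintervals of $[-4K,4K)\cap\mathbb Z$. Every point or dyadic box lies in at most $\Lambda$ dyadic boxes. The part of the cube above $z^j(p)$ is a disjoint union of at most $\Lambda$ dyadic boxes, and we fix such a family $\mathcal D_j(p)$. Conversely, the indicator of a box is an alternating sum of the $2^d$ step functions at its corners, an identity also used for tree ensembles in \cite{SLvdL}.

A \emph{cell} is a pair $e=(j,B)$ consisting of a product and a dyadic box. Buyer $t$ \emph{hits} $e$ if $Z^j(v^t)\in B$, and $I_t(e)$ is the indicator of this event. For $p\in\mathcal G$ we have
\begin{equation}\label{eq:decomp}
\pi(p,v^t)=\sum_{j\in[d]}p_j\sum_{B\in\mathcal D_j(p)}I_t(j,B).
\end{equation}

\section{Box Splitting}

There are far too many cells to estimate every term of \eqref{eq:decomp}, but few of them can be hit often. The algorithm monitors a short list of cells and refines a cell only after many buyers have hit it. Set
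\[
\tau=T^{3/4},\qquad \eta=\Lambda^2T^{-1/4},\qquad N=\lceil3d^2\Lambda T^{1/4}\rceil,\qquad w=2^dN/\eta .
\]
We take $T$ large enough that $\eta\le1$. There are $N$ slots for \emph{active} cells. At the start only the $d$ cells whose box is the whole cube are active. Round $t$ proceeds as follows.

\begin{enumerate}
\item With probability $1-\eta$, post a price drawn from the distribution on $\mathcal G$ given by $q_t(p)\propto\exp(\tau^{-1}\sum_{s<t}\hat\pi_s(p))$.
\item Otherwise draw a slot and one of the $2^d$ corners uniformly at random. If the slot holds a cell $e$, observe the step function at that corner of its box using Lemma \ref{lem:step}. Let $\hat I_t(e)$ be the result multiplied by $w$ and by the sign of the corner. If there is nothing to observe, post any price.
\item Set all remaining $\hat I_t(e)$ to zero. Define $\hat\pi_t(p)$ by replacing $I_t$ with $\hat I_t$ in \eqref{eq:decomp}.
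\item When $\sum_{s\le t}\hat I_s(e)$ first reaches $2\tau$, \emph{split} $e$. That is, activate the at most $2d$ cells obtained by halving its box in one coordinate, skipping those already active, as long as slots remain. Active cells stay active.
\end{enumerate}

The running time is $T^{O(d)}$. Refining dyadic cells when their counts cross a threshold is a standard device for summarizing data streams \cite{SBAS,HSST}, and refinement according to probability mass also underlies \cite{CLM1}. Here the counts are not observed, so step 2 estimates them while the buyers change.

\section{Regret Rate}

We first analyze box splitting. We then show that its exponent is the best that can hold in all dimensions, and finally that no exponent below one holds in all dimensions for general buyers.

\subsection{Unit Demand}

\begin{theorem}[A dimension-free exponent]\label{thm:upper}
Against any adaptive sequence of unit-demand buyers, box splitting has regret at most $C\,T^{3/4}(\log T)^{2d}$.
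\end{theorem}

For IID buyers the same exponent can also be obtained by combining Lemma \ref{lem:step} with the estimator of \cite{CLM1} and committing to the best estimated price. The theorem dispenses with stationarity.

\begin{proof}
We may assume that $T$ is large.

\emph{The grid.} We use the usual discounting argument \cite{CHK}. Capping prices at $2$ changes no choice. Given $p\in[0,2]^d$, round $(1-1/T)p$ down to $p'\in\mathcal G$. If a buyer picks $j$ at $p$ and $l$ at $p'$, adding the two preference inequalities gives $p_l-p_l'\ge p_j-p_j'$. Hence $p_l\ge p_j-1/T$ and $p_l'\ge p_j-4/T$. Restricting the benchmark to $\mathcal G$ therefore costs at most $4$.

\emph{The counts.} Let $A_t(e)$ indicate that $e$ is active at the start of round $t$. Given the past and $v^t$, the estimate $\hat I_t(e)$ has mean $A_t(e)I_t(e)$, absolute value at most $w$ and second moment at most $2^dw$. Since $w\le CT^{1/2}/\Lambda$, Freedman's inequality \cite{Fr} shows that
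\begin{equation}\label{eq:good}
\max_{t\le T}\Big|\sum_{s\le t}\big(\hat I_s(e)-A_s(e)I_s(e)\big)\Big|\le\tau
\end{equation}
fails with probability at most $2\exp(-c\tau^2/(wT))\le2e^{-c\Lambda}$. There are $T^{O(d)}$ cells and $\Lambda\ge(\log T)^2$, so \eqref{eq:good} holds for all cells with probability at least $1-T^{-2}$. Assume for now that it does.

A split cell has been hit at least $\tau$ times, and each buyer hits at most $d\Lambda$ cells. So at most $d\Lambda T/\tau$ cells are split and at most $d+2d^2\Lambda T^{1/4}\le N$ are activated. In particular the slots never run out.

A cell receives at most $3\tau+1$ hits during the rounds that it begins active and unsplit. Every inactive cell is contained in an active unsplit cell of the same product: follow a chain of halvings from the whole cube and stop just before the first inactive cell. Hence each cell receives at most $\Lambda(3\tau+1)$ hits while inactive. By \eqref{eq:decomp} and \eqref{eq:good},
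\begin{equation}\label{eq:bias}
\max_{p\in\mathcal G}\sum_t\big(\pi(p,v^t)-\hat\pi_t(p)\big)\le C\Lambda^2\tau .
\end{equation}
The left side never exceeds $(2w+1)T$, so \eqref{eq:bias} also holds in expectation without our assumption.

\emph{The weights.} At most one $\hat I_t(e)$ is nonzero in each round. Thus $|\hat\pi_t(p)|\le2w\le\tau$, and the conditional second moment of $\hat\pi_t(p)$ is at most $C\Lambda w$. The standard bound for exponential weights \cite{ACFS} gives
\[
\E\Big[\max_{p\in\mathcal G}\sum_t\hat\pi_t(p)-\sum_t\langle q_t,\hat\pi_t\rangle\Big]
\le\tau\log|\mathcal G|+\frac1\tau\sum_t\E\langle q_t,\hat\pi_t^2\rangle\le C\tau\log T.
\]
The conditional mean of $\hat\pi_t(p)$ is at most $\pi(p,v^t)$. So the seller's expected revenue in round $t$ is at least $\E\langle q_t,\hat\pi_t\rangle-\eta$. Altogether the regret is at most $4+C\Lambda^2\tau+\eta T\le C\Lambda^2T^{3/4}$.
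\end{proof}

A general buyer facing a \emph{menu}, with a separate price for each nonempty bundle, is a unit-demand buyer over $2^d-1$ alternatives. Every vector of item prices is a menu, so we obtain the following.

\begin{corollary}\label{cor:menu}
A seller who may post menus can achieve regret $C\,T^{3/4}(\log T)^{2^{d+1}}$ against any adaptive sequence of general buyers. This holds relative to the best fixed menu, and hence relative to the best fixed item prices.
\end{corollary}

\subsection{The Limiting Exponent}

Box splitting explores at prices that may earn nothing. With one product, exploring only at nearly optimal prices is enough and gives $T^{2/3}$. With three or more products that rate is out of reach.

\begin{theorem}[The exponent $3/4$ is sharp]\label{thm:unit}
Let $d\ge3$ and $\kappa=\lceil d/2\rceil$. For every seller and all large $T$, there is a law of IID unit-demand buyers under which the regret is at least
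\[
c\,T^{\frac{3\kappa-1}{4\kappa-1}}(\log T)^{-d}.
\]
\end{theorem}

The exponent is $5/7$ for three products and equals $\frac34-\frac1{4(4\kappa-1)}$ in general. The proof is in Appendix \ref{app:unit}. As in \cite{KL}, we make many prices equally good and improve one of them by $\epsilon$. To go beyond $T^{2/3}$ we need many more than $1/\epsilon$ candidates. The difficulty is that a buyer who singles out one candidate also buys other products at the remaining candidates, which gives away its location. We therefore embed this buyer in a signed combination of buyers whose purchases cancel exactly at all nearly optimal prices. A balanced random sample of such combinations keeps the signal weak at all other prices.

\subsection{General Valuations}

Lemma \ref{lem:step} lets the seller move each pairwise comparison separately. With item prices and general buyers, $d$ numbers control $2^d$ alternatives and this is no longer possible.

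\begin{theorem}[The curse holds for general valuations]\label{thm:general}
Let $s=\lfloor\sqrt d\rfloor\ge3$. For every seller who posts item prices and all large $T$, there is a law of IID general buyers under which the regret is at least
\[
c\,T^{1-\frac5{s+10}}.
\]
\end{theorem}

For comparison, the discounting argument with mesh $\epsilon^2$ loses $O(\epsilon)$ per round and leaves $O(\epsilon^{-2d})$ prices. Running Exp3 \cite{ACFS} on them gives the exponent $1-1/(2d+2)$.

The proof of Theorem \ref{thm:general} is in Appendix \ref{app:general}. We divide the products into $s$ blocks, and each buyer shops in one block. Within a block, a concentration of values can be added without changing the \emph{mean} surplus at any price. We then randomize the competition between blocks so that the law of the purchased bundle is a sum of terms, each of which depends on all but two blocks through these means alone. This hides a concentration in $s^2$ coordinates at the cost of a concentration in $O(s)$ coordinates. The resulting laws produce exactly the same observations outside a tiny cube of prices.

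\section{Discussion}

The supremum over $d$ of the minimax regret exponent is $3/4$ for unit-demand buyers and $1$ for general buyers. Both statements hold whether the buyers are IID or adversarial. Corollary \ref{cor:menu} and Theorem \ref{thm:general} also show that bundle prices can speed up learning polynomially, even for a seller who only wants to match the best item prices.

We have not determined the exponent for any particular $d\ge2$. For two unit-demand products it lies between $2/3$ and $3/4$. For general buyers its distance from one lies between the orders $1/d$ and $1/\sqrt d$. Only the power of $T$ in Theorem \ref{thm:upper} is free of the dimension, since the logarithmic factor and the running time grow exponentially with $d$. Finally, the buyers in Theorem \ref{thm:general} regard some products as complements. We do not know whether gross substitutes or submodular valuations admit a dimension-free exponent.

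\appendix

\section{Lemmas}

We begin with conventions shared by the two lower bounds.

\paragraph*{Lists}
We describe a buyer by a list of bundles with their values. The list always contains $\emptyset$ with value zero, and a set of products is worth as much as its best listed subset. A unit-demand buyer lists only single products besides $\emptyset$. The \emph{core} at $p$ is the listed bundle of greatest utility. When the core is unique, the buyer pays its price, and the observed choice can differ from it only through free products. That choice is a function of the core and $p$ alone. In particular, products that nobody lists bring neither revenue nor information, so we may use fewer than $d$ products.

\paragraph*{Populations}
A \emph{population} is a finite measure $\mu$ on buyers. Its \emph{demand} $D_\mu(p)$ records the mass of each core, and its \emph{revenue} is $\int\pi(p,v)\,d\mu(v)$. Both extend linearly to signed measures. The final populations in each proof have a common mass between $1$ and $C$, and values at most $C$. Normalizing mass and values changes the bounds only by constants.

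Cores will be unique almost everywhere at every price, except for the single-product buyers added at the end of Lemma \ref{lem:level}. Those buyers are common to all populations being compared. When indifferent they buy their product if all prices are positive, and otherwise they can only pay less.

Suppose that for any two bundles the difference of their values has density at most $C$ under $|\mu|$, among buyers who list both. Then the core changes between $p$ and $p'$ on a set of mass at most $C\|p-p'\|_1$, so the revenue is Lipschitz. We say that such a $\mu$ is \emph{diffuse}.

\paragraph*{Anchors}
The \emph{anchor population} has unit mass of buyers who list only $\emptyset$. For each $j$ it also has unit mass of buyers who want only product $j$, with value uniform on $[5,6]$. It is diffuse and its revenue is linear on $[0,4]^d$. Suppose that $\mu$ and $\mu'$ contain the anchors, and that their demands at $p$ differ only in $\emptyset$ and in single products priced at most $4$. Each of those cores has mass at least one. By data processing and the bound of $\KL$ by $\chi^2$, the divergence between the laws of one observation satisfies
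\begin{equation}\label{eq:kl}
\KL_p(\mu,\mu')\le C\|D_\mu(p)-D_{\mu'}(p)\|_2^2 .
\end{equation}

The first lemma is the usual change of measure for bandits \cite{ACFS}.

\begin{lemma}\label{lem:test}
Let $\mu_0$ and $\mu_x$, $x\in\mathcal X$, be laws of buyers with revenues $R_0$ and $R_x$, where $|\mathcal X|\ge4$. Put $R^*=\sup R_0$. Suppose that $\sup R_x\ge R^*+\epsilon$, and that $R_x\le R^*$ outside a set $P_x$, where the sets $P_x$ are disjoint. Suppose also that for every $p$,
\[
\frac1{|\mathcal X|}\sum_x\KL_p(\mu_0,\mu_x)\le\frac{R^*-R_0(p)+\epsilon}{H}.
\]
If $T\le H/(16\epsilon)$, every seller has regret at least $\epsilon T/2$ under one of these laws.
\end{lemma}

\begin{proof}
We may assume that $\E_0\sum_t(R^*-R_0(p^t))\le\epsilon T$. By the chain rule, the divergence between the histories under $\mu_0$ and $\mu_x$ averages at most $2\epsilon T/H\le1/8$ over $x$. By Pinsker's inequality their total variation distance averages at most $1/4$. The expected fraction of rounds spent in $P_x$ averages at most $1/4$ under $\mu_0$. So for some $x$ it is at most $1/2$ under $\mu_x$, and every other round loses at least $\epsilon$.
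\end{proof}

The next two lemmas use the classical relation between surplus, choice probabilities and the density of values \cite{McF}.

\begin{lemma}\label{lem:bump}
Let $U$ be smooth with compact support in $(0,\infty)^d$. The signed measure on unit-demand buyers with density $\partial_1\cdots\partial_d(\partial_1+\dots+\partial_d)U$ has mass zero. Its demand for product $j$ is $-\partial_jU(p)$, and its demand for $\emptyset$ is $\sum_j\partial_jU(p)$.
\end{lemma}

\begin{proof}
The buyers with core $j$ are $v=p+u\mathbf 1-\sum_{l\ne j}u_le_l$ with $u,u_l>0$. This change of variables preserves volume. Integrating over $u_l$ removes $\partial_l$, and integrating over $u$ removes $\sum_l\partial_l$ and changes the sign. The total mass is zero because the density is a derivative, and this gives the demand for $\emptyset$.
\end{proof}

\begin{lemma}[Leveling revenue]\label{lem:level}
Fix a point $p^\circ$ with distinct positive coordinates and a degree $m$. There is a closed box $W$, with $p^\circ$ in its interior, for which the following holds. Let $g$ be a polynomial of degree at most $m$, let $R$ be bounded and Lipschitz on $[0,\infty)^d$, and let $P=\prod_jP_j\subset W$ be compact and nonempty. Then there are a number $R^*$ and a unit-demand population whose revenue $R'$ satisfies:
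\begin{enumerate}
\item[(a)] $R'=R^*-g$ on $P$;
\item[(b)] $(R+R')(p)\le(R+R')(p^+)-\|p^+-p\|_1$ if $p^+$ is the smallest point of $P$ with $p^+\ge p$;
\item[(c)] $(R+R')(p)\le R^*-1$ if there is no such point.
\end{enumerate}
The mass and values of the population are bounded in terms of $p^\circ$, $m$, and bounds on the coefficients of $g$ and on the size and Lipschitz constant of $R$.
\end{lemma}

\begin{proof}
Treat $p_0$ as a variable, with $p^\circ_0=0$. For $J\subset\{0,\dots,d\}$ with $|J|\ge2$, a \emph{$J$-function} is a smooth function of the differences $p_i-p_j$, $i,j\in J$, defined near $p^\circ$. Put $\mathcal L_J=-\prod_{j\in J}\partial_j$.

Fix $i\in J$. Consider buyers who list the products in $J$, and whose differences $v_j-v_i$ have a smooth density $f$ supported near the corresponding differences of $p^\circ$. If $0\notin J$, take $v_i$ independent and uniform on an interval high enough that they always buy near $p^\circ$. This population is diffuse. Near $p^\circ$ its surplus is $S(p)=\int\max_{j\in J}(v_j-p_j)\,d\mu$, its demand for $j$ is $-\partial_jS$, and its revenue is $-p\cdot\nabla S$ at $p_0=0$. The function $S+p_i\int f$ is a $J$-function. The demand for $i$ is the distribution function of $f$, so $\mathcal L_JS=f$.

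Call a smooth function $U$ \emph{harmless} if $p\cdot\nabla U$, at $p_0=0$, is a sum of functions of one price each. Affine functions are harmless. Choose a linear form $\ell_J=\sum_{j\in J}a_jp_j$ with $\sum_j a_j=0$, all $a_j\neq0$ and $\ell_J(p^\circ)>0$. Then $\log\ell_J$ is a harmless $J$-function, and $\mathcal L_J\log\ell_J\ne0$ at $p^\circ$.

We claim that near $p^\circ$ every $J$-function $U$ is the surplus of a diffuse population plus a harmless function. We use induction on $|J|$. After adding a multiple of $\log\ell_J$, we may assume that $\mathcal L_JU>0$ near $p^\circ$. Take $f\ge0$ equal to $\mathcal L_JU$ on a smaller neighborhood. Then $V=U-S-p_i\int f$ satisfies $\mathcal L_JV=0$ there. If $|J|=2$, then $V$ is affine and we are done.

If $|J|\ge3$, the directions $e_j$, $j\in J$, are pairwise nonparallel modulo $\mathbf 1$. It follows that locally $V=\sum_{j\in J}V_j$ for $J$-functions with $\partial_jV_j=0$. To see this, induct on the number of derivatives and write $\partial_lV=\sum_{j\ne l}V_j'$ with $\partial_jV_j'=0$. Integrate each $V_j'$ in the direction $e_l$, starting from a hyperplane parallel to $e_j$, to obtain $V_j$. Let $V_l$ be the remainder. Each $V_j$ is a $(J\setminus\{j\})$-function, so the claim follows.

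Apply the claim to $\pm p^\alpha$ for $1\le|\alpha|\le m$, written in the variables $p_j-p_0$. Let $W\subset(0,\infty)^d$ be a box on which all these representations hold. Since $p\cdot\nabla p^\alpha=|\alpha|p^\alpha$, a nonnegative combination of the resulting populations has revenue $-g+\sum_j\varphi_j(p_j)$ on $W$. The functions $\varphi_j$ and their derivatives are bounded.

For a large constant $A$, the function $F_j(x)=(A-\varphi_j(x))/x$ is positive and decreasing on the $j$th side of $W$. Add buyers who want only product $j$, with values in $P_j$, so that the mass with value at least $x$ is $F_j(x)$ for $x\in P_j$. This gives (a) with $R^*=dA$. At a price $x$ that rounds up to $x^+\in P_j$, these buyers pay at most $A-\varphi_j(x^+)-(x^+-x)F_j(x^+)$. Above $\max P_j$ they pay nothing. All other terms of $R+R'$ are bounded and Lipschitz independently of $A$, so (b) and (c) hold when $A$ is large.
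\end{proof}

The last lemma combines repeated halving \cite{MWW} with the augmented vectors of \cite{HSSZ}. It uses the following theorem of \cite{BDGL}: for any vectors $u_i$ of Euclidean norm at most one, there are random signs $z_i$ such that $\E\exp\langle\theta,\sum_iz_iu_i\rangle\le\exp(20\|\theta\|_2^2)$ for all $\theta$.

\begin{lemma}\label{lem:sample}
Let $\mathcal S$ be a family of subsets of a finite set $\mathcal X$, with each point in at most $\Gamma$ sets, and let $M=2^\ell$. There is a random set $Y\subset\mathcal X$ that contains each point with probability $1/M$ and satisfies $\mathrm{Cov}(1_Y)\preceq(C/M)I$. For each $S\in\mathcal S$, the variable $|Y\cap S|-|S|/M$ is subgaussian with variance proxy $C\Gamma$.
\end{lemma}

\begin{proof}
Let $u_x=2^{-1/2}\big(e_x,\ \Gamma^{-1/2}(1_S(x))_{S\in\mathcal S}\big)$ and $Y_0=\mathcal X$. Given $Y_i$, draw signs $z^i$ for its vectors, extend them by zero, and let $Y_{i+1}$ be the points with sign $+1$. For $Y=Y_\ell$ we have
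\[
1_Y-\mathbf 1/M=\sum_{i<\ell}2^{i-\ell}z^i .
\]
Given the past, $z^i$ has mean zero and covariance at most $C\,\mathrm{diag}(1_{Y_i})$. Also $\langle1_S,z^i\rangle$ is conditionally subgaussian with proxy $C\Gamma$. The claims follow because $\E1_{Y_i}=2^{-i}\mathbf 1$, $\sum_{i<\ell}4^{i-\ell}2^{-i}\le1/M$ and $\sum_{i<\ell}4^{i-\ell}\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:unit}}\label{app:unit}

Put $k=\kappa-1\ge1$. We may assume that $d=2k+1$. Let $n$ be a large power of two and set
\[
r=1/n,\qquad M=n^k,\qquad h=r/M,\qquad \mathcal A=\{r,2r,\dots,1-r\}^k .
\]
The first $2k$ products form $k$ pairs. The candidate prices are
\[
p(a,q)=(a_1,1-a_1,\dots,a_k,1-a_k,q).
\]
Fix $a^\circ$ with distinct coordinates in $(0,1/2)$ and let $p^\circ=p(a^\circ,2)$. A price $p$ is \emph{aligned} with $a\in\mathcal A$ if every coordinate of $p(a,p_d)-p$ lies in $[0,r/4)$.

\paragraph*{Step 1: buyers whose purchases cancel.}
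For $a\in\mathcal A$ and $\sigma\in\{-1,0,1\}^k$, define a random buyer with law $\beta(a,\sigma,b,\delta)$ as follows. Product $d$ has value $b$. The products of pair $i$ have the nominal values
\[
\begin{array}{c|cc}
\sigma_i&\text{product }2i-1&\text{product }2i\\\hline
0&a_i-r&1-a_i-r\\
1&a_i&\text{unlisted}\\
-1&\text{unlisted}&1-a_i
\end{array}
\]
A listed product $j\le2k$ has its nominal value plus $\xi_j+\delta$. The $\xi_j$ are independent and uniform on $[r/4,r/2]$, and $\delta\in[0,r/4]$. Let $\gamma(b)$ be the point mass at the buyer who wants only product $d$, with value $b$.

Consider a price aligned with $a'$. If $\mathrm{sign}(a'-a)=\sigma$, all paired products have negative utility and the buyer acts like $\gamma(b)$. Otherwise some paired product has positive utility. In that case raising all listed product values by the same amount does not change the core.

Let $u$ and $\delta$ be independent and uniform on $[0,h]$ and $[0,r/8]$. For $x=(a,q)$ define the signed measures of mass zero
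\begin{align*}
\nu_x&=\E\Big[\sum_\sigma\big(\beta(a,\sigma,q+u,\delta)-\beta(a,\sigma,q+u-\delta,0)\big)-\gamma(q+u)+\gamma(q+u-\delta)\Big],\\
\alpha_x&=\E\big[\beta(a,0,q+u+h,\delta+h)-\beta(a,0,q+u,\delta)\big].
\end{align*}
At an aligned price only one $\sigma$ contributes to $\nu_x$, and the $\gamma$ terms cancel it. So \emph{$\nu_x$ has zero demand at every aligned price}. Among aligned prices, $\alpha_x$ has nonzero demand only on
\[
P_x=\{p:\ p\text{ is aligned with }a,\ q<p_d<q+2h\}.
\]
At $p(a,q+h)$ it moves unit mass from $\emptyset$ to product $d$.

\paragraph*{Step 2: a reserve with polynomial revenue.}
The negative terms of the $\nu_x$ will be drawn from the population
\[
\mu_{\rm res}=\frac1M\sum_{a\in\mathcal A}\sum_\sigma\int_0^4\beta(a,\sigma,b,0)\,db+\int_0^4\gamma(b)\,db .
\]
We claim that its revenue at the points $p=p(a',q)$, $a'\in\mathcal A$, in a fixed neighborhood of $p^\circ$ is a polynomial in $(a',q)$ with degree and coefficients at most $C$.

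Fix $\sigma$ and $\xi$. Integrating over $b$, a buyer with no attractive paired product contributes $q(4-q)$. If the best paired product is $j$, with utility $y>0$, there is an additional $p_j(q+y)-qy$. As the coordinate of $a$ for its pair varies, a listed product $j$ takes each of the positive utilities $rm+\xi_j$, $0\le m\le\ell_j$, exactly once. Here $r\ell_j$ is $1-p_j-r$ or $1-p_j-2r$, according to $\sigma$. At most one product in a pair has positive utility. So the total additional revenue is
\[
\sum_jr\sum_{m=0}^{\ell_j}\big[p_jq+(p_j-q)(rm+\xi_j)\big]\prod_i\Big(1-r-r\sum_l\big(\ell_l-m+1(\xi_l>\xi_j)\big)_+\Big),
\]
where $j$ runs over the listed paired products, $i$ over the other pairs and $l$ over the listed products of pair $i$. Near $p^\circ$ and for large $n$, the $\ell_j$ are distinct and in a fixed order. Split the range of $m$ at these points. On each piece the summand is a polynomial, and $r\sum_{m\le\ell}(rm)^e$ is a fixed polynomial in $r\ell$ and $r$ for every power $e$. Averaging over $\xi$ and summing over $\sigma$ proves the claim.

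Take a box $W$ around $p^\circ$ inside this neighborhood, on which $1<p_d<3$, and small enough for Lemma \ref{lem:level} with this degree (or degree two, if larger). Let $\mathcal X$ consist of the $(a,q)\in\mathcal A\times2h\mathbb Z$ for which $p(a,q)$ and $p(a,q+2h)$ lie in $W$. Then $cM/h\le|\mathcal X|\le CM/h$, and the sets $P_x$ are disjoint.

\paragraph*{Step 3: weakening the signal at other prices.}
Fix $u$, $\delta$ and $\xi$. Each buyer appearing in $\nu_y$ has values that are affine in $y$, with a linear part that does not depend on $u$, $\delta$ or $\xi$. The set of $y\in\mathcal X$ for which this buyer has a given core at $p$ is therefore cut out by thresholds on at most $d$ linear forms. Only $C$ tuples of forms occur.

For each tuple, rank $\mathcal X$ by each form, and put into $\mathcal S$ all sets defined by a dyadic interval of ranks for each form. Also put into $\mathcal S$ the \emph{rows}, on which $q$ is constant, and the \emph{segments}, on which $a$ and $\lfloor q/r\rfloor$ are constant. Rows and segments have at most $M$ points. With $\Gamma=C(\log n)^d$, each point lies in at most $\Gamma$ sets. Each of the threshold sets above is a disjoint union of at most $\Gamma$ members of $\mathcal S$.

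Let $Y$ be given by Lemma \ref{lem:sample}, and put $\omega^x_y=\Pr(y\in Y\mid x\in Y)$. Conditioning a subgaussian variable on an event of probability $1/M$ gives
\begin{equation}\label{eq:cond}
\Big|\sum_{y\in S}(\omega^x_y-1/M)\Big|\le C\sqrt{\Gamma\log M}\le C\Gamma\qquad(S\in\mathcal S).
\end{equation}
Fix any price and any core, and let $f(y)$ be the demand of $\nu_y$ for that core. Put
\[
F=\sum_yf(y)\big(1_Y(y)-1/M\big),\qquad F_x=\sum_yf(y)(\omega^x_y-1/M)=M\,\mathrm{Cov}\big(F,1_Y(x)\big).
\]
The function $f$ is an average of signed sums of at most $C\Gamma$ indicators of sets in $\mathcal S$. Hence $\mathrm{Var}\,F\le C\Gamma^3$. Together with \eqref{eq:cond} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:weak}
|F_x|\le C\Gamma^2,\qquad
\frac1{|\mathcal X|}\sum_xF_x^2\le\frac{M^2}{|\mathcal X|}\,\|\mathrm{Cov}(1_Y)\|_{\rm op}\,\mathrm{Var}\,F\le Ch\Gamma^3 .
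\end{equation}

We need a similar bound for $\alpha_x$. Its two buyers have different cores only if some listed product has utility in $[-h,0]$ before the shift. For uniform $x$, the value of each listed product has density at most $C$. Consequently, at every price,
\begin{equation}\label{eq:act}
\frac1{|\mathcal X|}\sum_x\|D_{\alpha_x}(p)\|_2^2\le Ch .
\end{equation}

\paragraph*{Step 4: the populations.}
Let $\epsilon=c_0h/\Gamma$ for a small constant $c_0$, and define
\[
\tilde\mu_0=\mu_{\rm res}+\frac\epsilon M\sum_y\nu_y,\qquad
\tilde\mu_x=\mu_{\rm res}+\epsilon\sum_y\omega^x_y\nu_y+\epsilon\alpha_x .
\]
We check that these are nonnegative. The negative term of $\alpha_x$ is a positive term of $\nu_x$, and $\omega^x_x=1$. By \eqref{eq:cond} for rows, the negative $\gamma$ terms have density at most $C\epsilon\Gamma/h\le1$ in $b$. The variable $q+u-\delta$ has density at most $8/r$ and lies within $r$ of $q$. So by \eqref{eq:cond} for segments, the negative terms $\beta(a,\sigma,b,0)$ have density at most $C\epsilon\Gamma/r\le1/M$ in $b$. The reserve covers both. The same bounds hold for the weights $1/M$.

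The population $\tilde\mu_0$ is diffuse, uniformly in $n$. Indeed, it is dominated by a bounded number of measures of bounded mass. In each of them, $a_i$ is uniform on at least $cn$ lattice points and is smoothed at scale $r$ by $\xi$. The value of product $d$ is either uniform, or uniform on at least $c/h$ grid points and smoothed at scale $h$ by $u$. Add the anchors to $\tilde\mu_0$. The revenue is then Lipschitz, and by Steps 1 and 2 it agrees with a polynomial at the candidate prices near $p^\circ$.

Next, for each pair add mass $C_1$ of buyers who list only that pair, with values $(\theta,1-\theta)$ and $\theta$ uniform on $[0,1]$. At prices $(y,y')$ for the pair, put $\zeta=y+y'-1$ and $\theta_0=(1+y-y')/2$. On $W$ these buyers take the first product when $\theta>\theta_0+\zeta_+/2$ and the second when $\theta<\theta_0-\zeta_+/2$. Their revenue is therefore a quadratic polynomial minus $C_1(y+y')|\zeta|/4$.

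Let $P$ consist of the points of $W$ whose first $2k$ coordinates lie in $r\mathbb Z$. Compare $p\in P$ with the candidate that has the same odd coordinates. If $C_1$ is large, the total revenue $R$ so far satisfies
\[
R(p)\le g(p)-\sum_{i\le k}|p_{2i-1}+p_{2i}-1|\qquad(p\in P),
\]
with equality at the candidates, for a polynomial $g$ with bounded coefficients. Apply Lemma \ref{lem:level} to $g$, $R$ and $P$. Add its population, the anchors and the pair buyers to $\tilde\mu_0$ and to every $\tilde\mu_x$. Call the results $\mu_0$ and $\mu_x$.

We now have $R_0\le R^*$ everywhere, with equality at the candidates in $P$. If $p$ is not aligned, then either $p^+$ does not exist, or $\|p^+-p\|_1\ge r/4$, or $p^+$ is not a candidate. In each case
\begin{equation}\label{eq:gap}
R_0(p)\le R^*-r/4 .
\end{equation}

\paragraph*{Step 5: testing.}
By Step 1, $R_x(p(a,q+h))\ge R^*+\epsilon$ for $x=(a,q)$, and $R_x=R_0$ at aligned prices outside $P_x$. At prices that are not aligned, \eqref{eq:weak} gives $R_x-R_0\le C\epsilon\Gamma^2<r/4$, because $h\le r^2$ and $n$ is large. By \eqref{eq:gap}, $R_x\le R^*$ outside $P_x$.

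At an aligned price at most one $\mu_x$ differs in demand from $\mu_0$. By \eqref{eq:kl} the average divergence is then at most $C\epsilon^2h/M\le C\epsilon h^3/r$. At any other price, \eqref{eq:kl}, \eqref{eq:weak} and \eqref{eq:act} bound it by $C\epsilon^2h\Gamma^3\le Ch^3\Gamma$, and \eqref{eq:gap} applies. So Lemma \ref{lem:test} holds with $H=cr/(h^3\Gamma)$, for all
\[
T\le cr/h^4=cn^{4k+3}.
\]
Take the smallest power of two $n$ that satisfies this. The regret is at least $c\epsilon T\ge cT^{(3k+2)/(4k+3)}(\log T)^{-d}$, which is the stated bound. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We may assume that $d=s^2$. Divide the products into $s$ blocks of size $s$.

\paragraph*{Step 1: the buyers.}
A \emph{rule} for a block is a list of bundles in that block, including $\emptyset$, in which a bundle $S$ has value $\sum_{j\in S}\theta_j$ for some $\theta\in[0,1]^s$. We use the following kinds:
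\begin{itemize}
\item $\mathrm{top}_k(\theta)$, for $1\le k<s$, lists all bundles of size at most $k$;
\item $\mathrm{pair}_{ij}(\theta_i,\theta_j)$, for $i<j$, lists $\emptyset$, $\{i\}$ and $\{j\}$;
\item the empty rule lists only $\emptyset$.
\end{itemize}
Let $N_0$ be the number of kinds. Let $\lambda$ be the law of a rule with uniform kind and uniform $\theta$. The \emph{surplus} of a rule at $p$ is its greatest utility, which lies in $[0,s]$ for every $p\ge0$.

A buyer has one rule for each block $b$, and independent offsets $o_b$ uniform on $[-A_b,A_b]$, where $A_b=bs$. The buyer lists each nonempty bundle of rule $b$, at its value in that rule plus $o_b-\max(0,o_1,\dots,o_s)$. This defines a monotone valuation bounded by $s$. Let $U_b$ be the surplus of rule $b$. The core is the best bundle of the block that maximizes $o_b+U_b$, or $\emptyset$ if that maximum is negative.

Write $\Pi(\lambda_1,\dots,\lambda_s)$ for the population in which the rules are independent with laws $\lambda_b$. It extends multilinearly to signed measures. Put $\Pi_0=\Pi(\lambda,\dots,\lambda)$.

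\paragraph*{Step 2: three balanced blocks are invisible.}
Call a signed measure on rules \emph{balanced} if it has mass zero and integrates the surplus to zero at every price. We claim that if at least three of the $\lambda_b$ are balanced, then $\Pi(\lambda_1,\dots,\lambda_s)$ has zero demand at every price.

Fix $p$ and the rules. Put $V_0=0$ and $V_b=\max(V_{b-1},o_b+U_b)$, so that $0\le V_{b-1}\le A_b$. The probability over the offsets that block $b$ attains the maximum $V_s$ is
\begin{equation}\label{eq:win}
\frac1{2A_b}\,\E\int_{V_{b-1}}^{A_b+U_b}\ \prod_{e>b}\frac{y-U_e+A_e}{2A_e}\,dy .
\end{equation}
No factor needs truncating, since $0\le y\le A_b+s\le A_e$ and $0\le U_e\le A_e$. The core is a given nonempty bundle of block $b$ exactly when this block attains the maximum and its rule prefers that bundle. The second condition involves rule $b$ only.

The expression \eqref{eq:win} is affine in $U_e$ for each $e>b$. So its integral over the rules vanishes if some block after $b$ is balanced. Otherwise there are two balanced blocks $e'<e''<b$. With the rules from $b$ onward fixed, \eqref{eq:win} has the form $\E\Psi(V_{b-1})$ for a polynomial $\Psi$. For any polynomial $\Psi$ with antiderivative $\tilde\Psi$,
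\begin{equation}\label{eq:rec}
\E[\Psi(V_e)\mid V_{e-1}]=\frac{(V_{e-1}-U_e+A_e)\Psi(V_{e-1})-\tilde\Psi(V_{e-1})+\tilde\Psi(A_e+U_e)}{2A_e},
\end{equation}
which is again a polynomial in $V_{e-1}$. Apply \eqref{eq:rec} for $e=b-1,\dots,e''$, and then integrate over rule $e''$. The terms containing $V_{e''-1}$ are affine in $U_{e''}$, so they vanish. What remains does not depend on rule $e'$, whose measure has mass zero. Thus every nonempty core has zero demand. So does $\emptyset$, because the total mass is zero.

\paragraph*{Step 3: hiding a concentration of values.}
For any $y_1,\dots,y_s$,
\begin{equation}\label{eq:perm}
\sum_{k=1}^{s-1}(\text{sum of the $k$ largest $y_j$})=\sum_{i<j}\max(y_i,y_j),
\end{equation}
since the $m$th largest number is counted $s-m$ times on both sides. This is the familiar description of the permutohedron both as a sum of hypersimplices and as a sum of segments \cite{Po}.

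Let $Q=Q_1\times\dots\times Q_s\subset[0,1]^d$ be a cube of small side $\rho$, with one factor for each block. With $\theta$ uniform on $Q_b$, and brackets denoting point masses, define
\[
\Delta_b=\frac{\rho^2}{N_0}\,\E\Big(\sum_k[\mathrm{top}_k(\theta)]-\sum_{i<j}[\mathrm{pair}_{ij}(\theta_i,\theta_j)]+\tbinom{s-1}2[\text{empty}]\Big).
\]
This has mass zero, and it is balanced by \eqref-free substitution of $y_j=(\theta_j-p_j)_+$ in \eqref{eq:perm}. A pair rule has only two parameters, so $\lambda+\Delta_b\ge0$. Also $|\Delta_b|\le C\rho^{-s}\lambda$.

Expand the nonnegative measure $\Pi_Q=\Pi(\lambda+\Delta_1,\dots,\lambda+\Delta_s)$ multilinearly. Let $\Sigma_Q$ be the sum of the terms that contain at least three of the $\Delta_b$. By Step 2 it has zero demand at every price. The other terms are bounded in absolute value by $C\rho^{-2s}\Pi_0$. Hence, for a small constant $c_1$,
\begin{equation}\label{eq:pos}
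\Pi_0+c_1\rho^{2s}\Sigma_Q\ \ge\ c_1\rho^{2s}\,\Pi_Q .
\end{equation}

A buyer with rule $\mathrm{top}_1$ and a negative offset in every block is a unit-demand buyer, with $v_j=\theta_j+o_b$ for $j$ in block $b$. Under $\Pi_Q$, the parameters $(\theta,o)$ of such buyers have density at least $c\rho^{2s-d}$ on $Q\times[-1,0]^s$. Let $p_Q$ be the center of $Q$ minus $\frac14\mathbf 1$, and let $P_Q$ be the cube of side $\rho/2$ centered at $p_Q$. We will only use cubes with $P_Q\subset(0,1)^d$. If $v\in P_Q$ and every $o_b$ is within $\rho/4$ of $-1/4$, then the corresponding $\theta$ lies in $Q$. Integrating over these offsets shows that the left side of \eqref{eq:pos} contains unit-demand buyers with density at least
\begin{equation}\label{eq:dens}
c\rho^{2s}\cdot\rho^{2s-d}\cdot\rho^s=c\rho^{5s-d}\qquad\text{on }P_Q .
\end{equation}

\paragraph*{Step 4: improving one small cube of prices.}
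Fix a smooth $\psi$ supported in $(-1/4,1/4)^d$ with $\nabla\psi(0)=-\mathbf 1$. Let $\nu_Q$ be the signed measure of Lemma \ref{lem:bump} for
\[
U(p)=c_2\,\rho^{5s+1}\,\psi\big((p-p_Q)/\rho\big).
\]
It is supported in $P_Q$, and its density is at most $Cc_2\rho^{5s-d}$ in absolute value. By \eqref{eq:dens},
\[
\tilde\mu_Q=\Pi_0+c_1\rho^{2s}\Sigma_Q+\nu_Q
\]
is nonnegative when $c_2$ is a small constant. It has the same mass as $\Pi_0$ and the same demand outside $P_Q$. Inside $P_Q$ the demands differ by at most $C\rho^{5s}$, and only in $\emptyset$ and single products. At $p_Q$ the revenue is larger by $c_2\rho^{5s}\|p_Q\|_1$.

\paragraph*{Step 5: testing.}
The population $\Pi_0$ is diffuse, because the difference between the values of two distinct listed bundles contains an independent uniform $\theta_j$. Each of its demands is a finite weighted sum of volumes of polytopes in $(\theta,o)$, whose defining inequalities have right-hand sides affine in $p$. Its revenue is therefore piecewise polynomial with finitely many polyhedral pieces. Choose $p^\circ\in(0,1/2)^d$ with distinct coordinates in the interior of a piece.

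Add the anchors to $\Pi_0$, and apply Lemma \ref{lem:level} with $P$ a small box around $p^\circ$ inside that piece and inside $(0,1/2)^d$. We obtain a population $\mu_0$ whose revenue is at most $R^*$ everywhere and equal to $R^*$ on $P$. None of these choices depends on $\rho$. Add the same buyers to $\tilde\mu_Q$ to obtain $\mu_Q$.

Let $Q$ range over $c\rho^{-d}$ disjoint cubes in $P+\frac14\mathbf 1$, and put $\epsilon=c\rho^{5s}$. Every price lies in at most one $P_Q$, so by \eqref{eq:kl} the average divergence is at most $C\epsilon^2\rho^d$. Lemma \ref{lem:test} applies with $H=c/(\epsilon\rho^d)$, for all $T\le c\rho^{-d-10s}$. Taking $\rho=cT^{-1/(s^2+10s)}$ gives regret at least
\[
c\epsilon T\ge cT^{1-\frac{5s}{s^2+10s}}=cT^{1-\frac5{s+10}}.\tag*{$\square$}
\]

\end{document}
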